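\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\Min}{\ensuremath{\mathsf{Min}}}
\newcommand{\Max}{\ensuremath{\mathsf{Max}}}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\dVal}{\mathsf{dVal}}
\newcommand{\mVal}{\mathsf{mVal}}
\newcommand{\sdVal}{\mathsf{sdVal}}
\newcommand{\fVal}{\mathsf{fVal}}
\newcommand{\dfVal}{\mathsf{dfVal}}
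\newcommand{\mfVal}{\mathsf{mfVal}}

\title{Emulating Memory in Weighted Timed Games\\ with Generic Weights or Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted timed game, player \Min{} tries to reach a target of a timed automaton with the least cumulated weight, against player \Max. With negative weights, \Min{} may need memory. Monmege, Parreaux and Reynier proved that random choices can replace this memory when the game is divergent or has no clocks: the deterministic, stochastic and memoryless values are then equal. We remove the divergence assumption in two ways, for any number of clocks and weights of both signs. We keep their standing hypotheses that clocks are bounded and that \Min{} can force the target. First, for each automaton and initial configuration, all these values are equal for almost every choice of real transition weights. Second, for all weights, memoryless randomised controllers of finite precision achieve the same value as finite-precision controllers with unlimited memory and bounded expected duration. These memoryless controllers use a single biased coin, and tolerate small errors on clocks and delays that preserve clock regions. Both results come from one theorem, which compares all values with the two one-sided limits of the deterministic value under a vanishing cost per transition, and which also implies the divergent and clock-free cases. Exceptional weights do exist: in a game with three clocks, no randomised finite-memory strategy approaches the deterministic value.
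\end{abstract}

\section{Introduction}

Synthesis problems are commonly stated as games between a program and its environment, in which a good strategy is a good program. When the program has to meet deadlines and manage a resource, the arena is a timed automaton~\cite{AD94} with weights on its locations and transitions. This gives \emph{weighted timed games} (WTGs)~\cite{ABM04,BCFL04}. The program, called \Min, must reach a target and pays the weight cumulated on the way. The environment is called \Max.

Negative weights make memory necessary, even without clocks~\cite{BGHM17}. Suppose that \Min{} can either stop for free or hand the turn to \Max, who can either stop with weight $-10$ or hand the turn back with weight $-1$. To secure $-10$, \Min{} counts ten rounds and then stops. A coin does almost as well as the counter: if \Min{} stops with a small probability $q$ in each round, the play ends almost surely, and the expected weight that \Max{} can obtain tends to $-10$ as $q$ tends to $0$.

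Monmege, Parreaux and Reynier~\cite{MPR25} turned this observation into a theorem. They defined stochastic and memoryless values of WTGs, and proved that both exist and equal the deterministic value in two classes. One consists of the games without clocks, called \emph{shortest-path games} (SPGs). The other consists of the \emph{divergent} WTGs~\cite{BMR17}, in which no play along a cycle of the region graph has a weight in $(-1,1)$. They also showed that the theorem fails in general, and closed with two questions. Which other games satisfy it? And can the randomised strategies be implemented without knowing the clocks exactly?

Divergence is a strong assumption, and it cannot be obtained by slightly changing the weights. Take a location of weight $2$ with a loop of weight $-1$, guarded by $x\le 1$ and resetting $x$. One turn of this loop can have any weight in $[-1,1]$, and its weights still fill an interval around $0$ after any small perturbation and any rescaling. Later work has gone beyond divergence for the problem of computing or approximating the deterministic value: with one clock~\cite{MPR22}, in almost-divergent games~\cite{BMR23,GOVW25}, and in time-bounded games~\cite{VO26}. Imprecise delays have been studied for deterministic strategies in divergent and in one-clock games~\cite{MPR24,BGP26}. In unweighted timed games, randomisation was used to avoid infinitely precise memory in~\cite{CHP08}. We know of no published extension of the emulation theorem of~\cite{MPR25} beyond its two classes.

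Our main contribution is an emulation theorem with no assumption on cycles, on the signs of weights, or on the number of clocks. As in~\cite{MPR25}, we assume throughout that clocks are bounded and that \Min{} can force the target. Charge a \emph{toll} $\gamma$ on each transition whose cost is not a fixed integer, and let $D^-$ and $D^+$ be the limits of the deterministic value as $\gamma$ tends to $0$ from below and from above. We prove that all the values of~\cite{MPR25} lie between $D^-$ and $D^+$. We also prove that $D^+$ is exactly the value of finite-precision controllers with bounded expected duration, whether they use memory, randomisation, or both (Theorem~\ref{thm:main}). This gives answers to both questions.
\begin{itemize}
\item For each automaton and initial configuration, the equalities of~\cite{MPR25} hold for almost every choice of real transition weights. The divergent and clock-free cases also follow. With one more argument, the equalities hold for all weights when the guards of \Min{} are strict and those of \Max{} are non-strict (Theorem~\ref{thm:equal}).
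\item For all weights, $D^+$ is approached by controllers made of two finite tables and one biased coin. They tolerate small errors that preserve clock regions, and their guarantee holds with high probability as well as in expectation (Theorem~\ref{thm:coin}). In divergent games, almost-optimal controllers of this form are computable in exponential time. The strategies of~\cite{MPR25} are built from the exact value function, computed in triply exponential time.
\end{itemize}
The word ``almost'' in the first item cannot be dropped, even if \Min{} is given finite memory on top of randomisation (Theorem~\ref{thm:counter}).

Several of our tools have been used elsewhere. Regions of granularity $1/N$ serve to approximate values in~\cite{BJM15,BMR23}. A vanishing cost per step is used by Bertsekas and Yu~\cite{BY13} to single out the optimum over terminating policies in Markov decision processes. Taking a minimum of shifted iterates of a monotone operator, as we do in Section~\ref{sec:coin}, is a standard device of non-linear Perron--Frobenius theory (see~\cite{GG04}). Mixing a greedy strategy with an attractor strategy is the idea of~\cite{MPR25}. We choose the greedy strategy differently, and replace their count of plays by a drift estimate that needs no information on cycles.

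\paragraph{Outline}
Section~\ref{sec:wtg} recalls the model. Section~\ref{sec:values} defines the values and states the two main theorems. Section~\ref{sec:round} compares a WTG with finite games and builds the strategies of \Max. Section~\ref{sec:coin} builds those of \Min{} and proves Theorem~\ref{thm:main}. Section~\ref{sec:equal} proves Theorem~\ref{thm:equal}, and Section~\ref{sec:counter} presents the game with three clocks.

\section{Weighted timed games}\label{sec:wtg}

Let $\X$ be a finite non-empty set of clocks. A \emph{valuation} is a map $\nu\colon\X\to\R_{\ge0}$. We write $\nu+t$ for the valuation after a delay $t\geq 0$, and $\nu[Y:=0]$ for the valuation after resetting the clocks of $Y$. A \emph{guard} is a conjunction of constraints $x\bowtie k$ or $x-y\bowtie k$, with $k\in\Z$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

\begin{definition}
A \emph{weighted timed game} $\G$ consists of a finite set of locations $L=L_{\Min}\uplus L_{\Max}\uplus L_T$, a finite non-empty set $\Delta$ of transitions $(\ell,g,Y,\ell')$ with $\ell\notin L_T$, $g$ a guard and $Y\subseteq\X$, and a weight function $\wt\colon L\uplus\Delta\to\R$.
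\end{definition}

Weights are integers in~\cite{MPR25}. We allow reals in order to speak of almost every weight function.

A \emph{configuration} is a pair $s=(\ell,\nu)$. It belongs to the owner of $\ell$, and is a \emph{target} if $\ell\in L_T$. A transition $\delta=(\ell,g,Y,\ell')$ and a delay $t$ such that $\nu+t$ satisfies $g$ define an \emph{edge} $e$ from $s$ to $s'=(\ell',(\nu+t)[Y:=0])$, of weight $\wt(e)=t\,\wt(\ell)+\wt(\delta)$. A \emph{play} $\rho$ is a sequence of consecutive edges, and $|\rho|$ is its length. The weight of a finite play is the sum of the weights of its edges. Infinite plays have weight $+\infty$. A deterministic strategy of a player picks an edge after each finite play ending in a configuration of that player. The \emph{deterministic value} $\dVal(s)$ is the infimum, over deterministic strategies of \Min, of the supremum of the weights of the maximal plays from $s$ that conform to the strategy.

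For $N\ge1$, an \emph{$N$-region} is a class of valuations that satisfy the same constraints $x\bowtie k/N$ and $x-y\bowtie k/N$, for $k\in\Z$. The $1$-regions are the usual clock regions. All our games satisfy the following hypothesis, which is also made in~\cite{MPR25}. It does not involve the weights, and its second part amounts to discarding the configurations of value $+\infty$.

\begin{hypothesis}\label{hyp}
There is $M\in\N$ such that every guard implies $x<M$ for all clocks $x$. The game is played on a set $S$ of configurations that is a union of sets $\{\ell\}\times r$, with $r\subseteq[0,M)^\X$ a $1$-region. This set is closed under edges, its only deadlocks are the targets, and \Min{} can force a target from each of its elements.
\end{hypothesis}

We set
\[
\Lambda=\max\bigl(1,\max_{\ell}|\wt(\ell)|\bigr),\qquad \kappa=2\Lambda+1,\qquad W=M\Lambda+\max_\delta|\wt(\delta)|+1 .
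\]
Every edge satisfies $|\wt(e)|\le W-1$.

\paragraph{Cells and moves}
An \emph{$N$-cell} is a subset $\{\ell\}\times r$ of $S$ with $r$ an $N$-region. The number $n_N$ of $N$-cells is at most $|L|\,|\X|!\,(2MN)^{|\X|}$~\cite[Lemma~2.2]{BMR23}. We write $n=n_1$. An edge from $(\ell,\nu)$ with transition $\delta$ and delay $t$ \emph{realises} the \emph{$N$-move} $(c,\delta,r)$, where $c$ is the $N$-cell of $(\ell,\nu)$ and $r$ is the $N$-region of $\nu+t$. By~\cite{AD94}, all edges realising a move end in the same cell, and a move that is realised from one configuration of $c$ is realised from all of them. Cells and moves thus form a finite arena $H_N$, and $H_1$ is the region graph.

From a given configuration, the delays realising a move form a bounded interval. We \emph{lift} a strategy from $H_N$ to $\G$ by always taking the midpoint of this interval, which is a piecewise affine function of the valuation.

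The attractor computation in $H_1$ gives each $1$-cell a \emph{rank} less than $n$, which is $0$ exactly on targets. Every $1$-move of \Max{} lowers the rank. In each $1$-cell of \Min{} we fix a $1$-move that lowers the rank, and call it the \emph{attractor move}.

\paragraph{Bounded horizon}
Let $V^k(s)$ be the infimum of the weights that \Min{} can guarantee from $s$ while reaching a target within $k$ steps. On targets, $V^k=0$. Elsewhere, $V^0=+\infty$, and $V^{k+1}(s)$ is the infimum (for \Min) or supremum (for \Max) of $\wt(e)+V^k(s')$ over the edges $e\colon s\to s'$. The sequence $(V^k)$ is non-increasing, and $V^n\le nW$.

\paragraph{Shortest-path games}
An SPG is a game of the same kind, played on a finite graph with integer weights on its edges. It can be seen as a WTG whose locations have weight $0$ and whose only clock stays at $0$. We use the following result, which is recalled in~\cite[Section~7]{MPR25}. Parallel edges are harmless, since only the best one for their owner matters.

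\begin{theorem}[\cite{BGHM17}]\label{thm:spg}
Consider an SPG with $v$ vertices, weights of absolute value at most $w\ge1$, and no vertex of value $+\infty$. Then \Max{} has a memoryless deterministic strategy that is optimal from every vertex. For each $b\in\N$, \Min{} has a deterministic strategy that, from every vertex $p$, reaches a target within $O(v(vw+b))$ steps with weight at most $\max(\dVal(p),-b)$.
\end{theorem}

\section{Playing stochastically, with exact or finite precision}\label{sec:values}

\subsection{Stochastic strategies}

We recall the values of~\cite[Section~3]{MPR25}. A stochastic strategy maps finite plays to distributions over edges. It is \emph{smooth} if it depends measurably on the past delays, and each of its delay distributions consists of an absolutely continuous part and finitely many atoms. Smooth strategies $\eta$ of \Min{} and $\theta$ of \Max{} induce a probability measure on the plays from $s$, and we write $\E_s^{\eta,\theta}$ for the expected weight. Lifted strategies are smooth, and so are deterministic Borel strategies.

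We call a smooth strategy of \Min{} \emph{uniformly proper} if there are $k\in\N$ and $\alpha>0$ such that, after every finite play and against every smooth strategy, a target is reached within $k$ steps with probability at least $\alpha$. The expected length of the play is then at most $k/\alpha$. A smooth strategy is \emph{proper} if it is uniformly proper, or if it is deterministic and, after every finite play and against every smooth strategy, reaches a target almost surely with a finite expected weight. The upper and lower \emph{stochastic values} are
\[
\overline{\Val}(s)=\inf_\eta\sup_\theta\E_s^{\eta,\theta}
\qquad\text{and}\qquad
\underline{\Val}(s)=\sup_\theta\inf_\eta\E_s^{\eta,\theta},
\]
where $\eta$ is proper and $\theta$ is smooth. Restricting both players to memoryless strategies gives $\overline{\mVal}$ and $\underline{\mVal}$. Restricting them to deterministic strategies gives $\overline{\sdVal}$ and $\underline{\sdVal}$. Each lower value is at most the corresponding upper value.

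\subsection{Controllers of finite precision}

\begin{definition}
A \emph{controller of precision $N$} is a strategy of \Min{} in $H_N$, possibly with memory and randomisation. It is run in $\G$ against an \emph{opponent}, who chooses, as a function of the past, both the edges of \Max{} and the edge realising each move selected by the controller. The controller is \emph{admissible} from $s$ if the expected length of the play from $s$ is bounded over all opponents. Its \emph{value} from $s$ is then the supremum of the expected weight over all opponents.
\end{definition}

A controller and an opponent produce only countably many finite plays, so no measurability condition is needed. Admissibility plays the role of properness. It costs nothing for deterministic controllers: if such a controller always reaches a target, it does so in a bounded number of steps, by K\"onig's lemma.

Let $\fVal(s)$ be the infimum of the values of admissible controllers of all precisions. Let $\dfVal(s)$ and $\mfVal(s)$ be the same infimum over deterministic controllers and over memoryless controllers, respectively. With $\dVal$ and the six values above, this makes \emph{ten values}.

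\subsection{Tolls}

A transition is \emph{exact} if its weight is an integer and its source location has weight $0$. For $\gamma\in\R$, let $\G_\gamma$ be the game obtained by adding $\gamma$ to the weight of each transition that is not exact in $\G$. Let $D_\gamma$ be its deterministic value. It is non-decreasing in $\gamma$, and we set
\[
D^-(s)=\lim_{\gamma\uparrow0}D_\gamma(s),\qquad D^+(s)=\lim_{\gamma\downarrow0}D_\gamma(s).
\]
These limits belong to $[-\infty,+\infty)$.

\begin{theorem}\label{thm:main}
In every WTG satisfying Hypothesis~\ref{hyp}, for every $s\in S$:
\begin{enumerate}
\item the ten values at $s$ lie in the interval $[D^-(s),D^+(s)]$;
\item $\dfVal(s)=\mfVal(s)=\fVal(s)=D^+(s)$;
\item the infimum of $\sup_\theta\E^{\eta,\theta}_s$ over uniformly proper strategies $\eta$ is $D^+(s)$, whether or not $\eta$ is required to be memoryless.
\end{enumerate}
\end{theorem}

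Thus memory and randomisation are always interchangeable at finite precision. Moreover, finite-precision controllers approach $\dVal(s)$ if and only if $\gamma\mapsto D_\gamma(s)$ is right-continuous at $0$.

\begin{theorem}\label{thm:equal}
Let $\G$ satisfy Hypothesis~\ref{hyp}, and let $s\in S$.
\begin{enumerate}
\item For all but countably many $\gamma\in\R$, the ten values at $s$ coincide once $\gamma$ is added to the weight of every transition. With the location weights fixed, they coincide for all vectors of transition weights outside a subset of $\R^\Delta$ that is Lebesgue-null and meagre.
\item If $\G$ is divergent or is an SPG, the ten values at $s$ coincide.
\item If the guards of \Min{} use only $<$ and $>$, and those of \Max{} use only $\le$, $=$ and $\ge$, the ten values at $s$ coincide.
\end{enumerate}
\end{theorem}

The exceptional sets in the first item may depend on $s$. The second item contains the main theorem of~\cite{MPR25}.

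\section{Rounding the weights costs no more than a toll}\label{sec:round}

For an $N$-move $m$, let $w^+(m)$ be the least multiple of $1/N$ that is at least the weight of every edge realising $m$. Symmetrically, let $w^-(m)$ be the greatest multiple of $1/N$ that is at most all these weights. The delay of an edge equals $(\nu+t)(x)-\nu(x)$ for any clock $x$, so two edges realising $m$ have delays within $2/N$ of each other. Hence, if $e$ realises $m$,
\begin{equation}\label{eq:round}
\wt(e)-\kappa/N\le w^-(m)\le\wt(e)\le w^+(m)\le\wt(e)+\kappa/N .
\end{equation}
If the transition of $m$ is exact, then $w^-(m)=\wt(e)=w^+(m)$.

Let $H_N^\pm$ be the arena $H_N$ with weights $w^\pm$, and let $h_N^\pm(s)$ be its value from the cell of $s$. Theorem~\ref{thm:spg} applies to $H_N^\pm$ after multiplying the weights by $N$.

\begin{lemma}\label{lem:round}
Let $N\ge1$ and $B\in\N$.
\begin{enumerate}
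\item $D_{-\kappa/N}\le h_N^-$ and $h_N^+\le D_{\kappa/N}$.
\item Some deterministic controller of precision $N$ reaches a target from every $s$ within $K=O(Nn_N(n_NW+B))$ steps, with weight at most $\max(h_N^+(s),-B)$. In particular, $V^K\le\max(h_N^+,-B)$.
\item $D^+=\inf_kV^k=\inf_Nh_N^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In $\G_{-\kappa/N}$, an edge realising $m$ has weight at most $w^-(m)$. Lifting the strategies of \Min{} given by Theorem~\ref{thm:spg} in $H_N^-$ shows that $D_{-\kappa/N}\le\max(h_N^-,-b)$ for every $b\in\N$. In $\G_{\kappa/N}$, an edge realising $m$ has weight at least $w^+(m)$. Lifting an optimal strategy of \Max{} in $H_N^+$ shows that $D_{\kappa/N}\ge h_N^+$.

(2) Take the strategy of \Min{} given by Theorem~\ref{thm:spg} in the rescaled game $H_N^+$, with $b=NB$. However its moves are realised, the true weight is at most the rounded one.

(3) For $\gamma>0$ we have $D_\gamma\le V^k+k\gamma$, so $D^+\le V^k$ for all $k$. Letting $B$ grow in~(2) and using~(1), we get $D^+\le\inf_kV^k\le h_N^+\le D_{\kappa/N}$. The last term tends to $D^+$ as $N$ grows.
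\end{proof}

\begin{lemma}\label{lem:max}
For each $N\ge1$, \Max{} has smooth memoryless deterministic strategies $\tau_N^-$ and $\tau_N^+$ such that, for every $s$ and every play $\rho$ from $s$ to a target:
\begin{enumerate}
\item if $\rho$ conforms to $\tau_N^-$, then $\wt(\rho)\ge D_{-\kappa/N}(s)$;
\item if $\rho$ conforms to $\tau_N^+$, then $\wt(\rho)\ge D^+(s)-\kappa|\rho|/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_N^\pm$ be the lift of an optimal memoryless strategy in $H_N^\pm$. By~\eqref{eq:round}, the weight of $\rho$ is at least $h_N^-(s)$ in the first case, and at least $h_N^+(s)-\kappa|\rho|/N$ in the second. We conclude with Lemma~\ref{lem:round}.
\end{proof}

\section{Two tables and a coin are enough for \Min}\label{sec:coin}

A \emph{coin controller} consists of a precision $N$, a probability $q\in(0,1)$, and two tables $\sigma^1,\sigma^2$, each of which selects an $N$-move in every $N$-cell of \Min. At each step, a coin is tossed independently and shows tails with probability $q$. In a cell $c$ of \Min, the controller plays $\sigma^1(c)$ on heads and $\sigma^2(c)$ on tails. Tosses made at steps of \Max{} are ignored. This controller is memoryless.

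We allow it to be executed with errors. Two edges are \emph{$\xi$-close} if they realise the same $1$-move, their sources differ by at most $\xi$ on each clock, and their delays differ by at most $\xi$. A \emph{perturbed realisation} of an $N$-move is an edge that is $1/N$-close to an edge realising this move. A play is \emph{consistent} with a sequence of tosses if each of its edges played by \Min{} is a perturbed realisation of $\sigma^i(c)$ for some cell $c$, where $i$ is given by the toss of that step.

The cell $c$ need not contain the true configuration. So the controller may misread the clocks as well as mistime the transition. The errors must preserve $1$-regions, a restriction that a guard such as $x=1$ makes natural.

\begin{theorem}\label{thm:coin}
Let $\G$ satisfy Hypothesis~\ref{hyp}, and let $\gamma,\varepsilon\in(0,1]$ and $B\in\N$. There are a coin controller and a random variable $Y\ge0$, depending only on the tosses, with $\E[Y]\le\varepsilon$ and $\Pb(Y>0)\le\varepsilon$, such that every maximal play $\rho$ from any $s\in S$ that is consistent with the tosses has the following properties.
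\begin{enumerate}
\item It reaches a target by the end of the first block of $n$ consecutive tails.
\item If it reaches a target, then $\wt(\rho)\le\max(D_\gamma(s),-B)+\varepsilon+Y$.
\end{enumerate}
If the weights are integers and $\gamma,\varepsilon$ are rational, then $N$ and $q$ have polynomially many bits and the controller is computable in exponential time, in the binary size of $(\G,\gamma,\varepsilon,B)$.
\end{theorem}

Since $Y$ depends only on the tosses, the guarantee holds even against an opponent who knows all of them in advance.

\subsection{Comparing nearby configurations}

Lipschitz estimates for values appear in~\cite{BMR23,VO26}. We need one for $V^k$ whose constant is linear in $k$. For $s=(\ell,\nu)$ and $\tilde s=(\ell,\tilde\nu)$ in the same $1$-cell, let $J$ be the smallest interval containing $0$ and all the differences $\nu(x)-\tilde\nu(x)$. Let $d(s,\tilde s)$ be its length. Then $d$ is symmetric, and $d(s,\tilde s)\le2\max_x|\nu(x)-\tilde\nu(x)|$.

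\begin{lemma}\label{lem:lip}
Let $s,\tilde s$ be in the same $1$-cell. For every edge $s\to s'$ of delay $t$, there is an edge $\tilde s\to\tilde s'$ of delay $\tilde t$ that realises the same $1$-move, with $|\tilde t-t|\le d(s,\tilde s)$ and $d(s',\tilde s')\le d(s,\tilde s)$. Consequently, $V^k(\tilde s)\le V^k(s)+k\Lambda\,d(s,\tilde s)$ for all $k$.
\end{lemma}

\begin{proof}
For $j\in\Z$ and $x\in\X$, set $\varphi(j)=j$ and $\varphi(j-\nu(x))=j-\tilde\nu(x)$. As $\nu$ and $\tilde\nu$ are in the same $1$-region, $\varphi$ is well defined and strictly increasing on these points. Extend it to an increasing bijection of $\R$ by linear interpolation. Then $\varphi(t)-t\in J$ for all $t$.

Take $\tilde t=\varphi(t)\ge0$. Since $0\in J$, we have $|\tilde t-t|\le d(s,\tilde s)$. Moreover, $\nu(x)+t\bowtie j$ if and only if $\tilde\nu(x)+\tilde t\bowtie j$, and delays do not change differences of clocks. So $\nu+t$ and $\tilde\nu+\tilde t$ are in the same $1$-region, and the same transition can be fired. Afterwards, the difference between the two valuations on any clock is either $0$ or an element of $J-(\tilde t-t)$. This interval contains $0$, so $d(s',\tilde s')\le d(s,\tilde s)$.

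The two edges have weights within $\Lambda\,d(s,\tilde s)$ of each other. The last claim follows by induction on $k$, matching the edges from $s$ in a cell of \Min, and the edges from $\tilde s$ in a cell of \Max.
\end{proof}

In particular, suppose that the controller reads the right $1$-cell, and each clock with an error of at most $1/(2N)$. Then the move it selects has a perturbed realisation from the true configuration.

\subsection{Construction of the controller}

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
Lemma~\ref{lem:round}, at precision $N_0=\lceil\kappa/\gamma\rceil$, gives a horizon $K\ge n$ with $V^K\le\max(D_\gamma,-B)$.

\emph{A potential.} Let $\beta=\varepsilon/(2K)$ and
\[
U=\min_{0\le j\le K}\,(V^j+2j\beta).
\]
Then $U$ vanishes on targets, $|U|\le KW+1$, and
\begin{equation}\label{eq:U}
U\le V^K+\varepsilon\le\max(D_\gamma,-B)+\varepsilon .
\end{equation}
By Lemma~\ref{lem:lip}, $U$ is $K\Lambda$-Lipschitz for $d$ on each $1$-cell. For an edge $e\colon s\to s'$, let
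\[
\Phi(e)=\wt(e)+U(s')-U(s).
\]
Every edge satisfies $\Phi(e)\le C$, where $C=(2K+1)W+2$.

\emph{The first table.} Let $N=\lceil5K\kappa/\beta\rceil$. Let $g^j$ be the value of $H_N^+$ with horizon $j$, viewed also as a function on $S$. From~\eqref{eq:round}, an induction on $j$ gives $V^j\le g^j\le V^j+j\kappa/N$. Hence $u=\min_{0\le j\le K}(g^j+2j\beta)$ satisfies $U\le u\le U+K\kappa/N$.

In a non-target cell $c$, the minimum defining $u(c)$ is attained at some $j\ge1$. The inequality $w^+(m)+g^{j-1}(c')\le g^j(c)$ holds for every move $m\colon c\to c'$ if $c$ belongs to \Max. It holds for some move if $c$ belongs to \Min, and we let $\sigma^1(c)$ be such a move. In both cases,
\[
w^+(m)+u(c')\le u(c)-2\beta .
\]
Every edge $e$ realising one of these moves thus satisfies $\Phi(e)\le-2\beta+K\kappa/N$.

Two $1/N$-close edges have weights within $\Lambda/N$ of each other. For $d$, their sources are within $2/N$ and their endpoints are within $4/N$. Their images under $\Phi$ therefore differ by at most $7K\Lambda/N\le4K\kappa/N$. By the choice of $N$,
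\begin{equation}\label{eq:drift}
\Phi(e)\le-\beta
\end{equation}
for every edge $e$ of \Max, and for every perturbed realisation $e$ of a move of $\sigma^1$.

\emph{The second table.} Let $\sigma^2(c)$ be an $N$-move from $c$ whose edges realise the attractor move. Its perturbed realisations also realise the attractor move. So the rank decreases at every step where the coin shows tails, whoever plays. This proves the first property.

\emph{The coin.} Let $T_i$ be the number of tails among the first $i$ tosses, and let $a=\lceil(C+\beta)/\beta\rceil$. Let $\rho$ be a consistent play of length $i$ from $s$ to a target. Summing $\Phi$ along $\rho$ and using~\eqref{eq:drift} at the steps with heads, we get
\[
\wt(\rho)-U(s)\le CT_i-\beta(i-T_i)\le\beta(aT_i-i).
\]
Suppose that the right-hand side is positive, and let $j=T_i$. Then $j\ge1$ and $i<aj$, so $T_{aj}\ge j$, and the right-hand side is at most $\beta aj$. In all cases, therefore, $\wt(\rho)\le U(s)+Y$, where
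\[
Y=\beta a\sum_{j\ge1\,:\,T_{aj}\ge j}j .
\]
With~\eqref{eq:U}, this proves the second property.

Take $q=\varepsilon/(12a^2)$, and let $z=3aq=\varepsilon/(4a)\le1/4$. A union bound gives
\[
\Pb(T_{aj}\ge j)\le\binom{aj}{j}q^j\le z^j .
\]
Hence $\Pb(Y>0)\le z/(1-z)\le\varepsilon$, and $\E[Y]\le\beta az/(1-z)^2\le2\beta az\le\varepsilon$.

\emph{Complexity.} The numbers $N_0$, $n_{N_0}$, $K$, $N$, $n_N$ and $a$ are all bounded by $2^{P}$ for a polynomial $P$ in the size of the input. The game $H_N^+$ is built in exponential time, each weight $w^+(m)$ being obtained by linear programming. The table $\sigma^1$ is read from $K$ rounds of value iteration in $H_N^+$, and $\sigma^2$ from the attractor computation in $H_1$.
\end{proof}

\subsection{Comparison of the values}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} The controller of Theorem~\ref{thm:coin} is memoryless. It is admissible, since the expected length of a play is at most $n/q^n$. Its value is at most $\max(D_\gamma(s),-B)+2\varepsilon$. Its lift $\eta$ is smooth, memoryless and uniformly proper, with $k=n$ and $\alpha=q^n$. The bound of Theorem~\ref{thm:coin} holds for each play, so $\E_s^{\eta,\theta}\le\max(D_\gamma(s),-B)+2\varepsilon$ for every smooth $\theta$. Let $\gamma,\varepsilon\to0$ and $B\to\infty$. We find that $\mfVal(s)$, $\fVal(s)$, $\overline{\mVal}(s)$, $\overline{\Val}(s)$ and both infima of item~(3) are at most $D^+(s)$.

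Items (2) and (3) of Lemma~\ref{lem:round} give $\dfVal(s)\le D^+(s)$. Lift the controller of that lemma, and switch to attractor moves after $K$ steps. The resulting deterministic strategy is smooth and uniformly proper, and has the same guarantee from $s$. So $\overline{\sdVal}(s)\le D^+(s)$.

\emph{Lower bounds.} The strategy $\tau_N^-$ of Lemma~\ref{lem:max} is smooth, memoryless and deterministic. Hence $\underline{\Val}(s)$, $\underline{\mVal}(s)$ and $\underline{\sdVal}(s)$ are at least $D_{-\kappa/N}(s)$ for all $N$, and thus at least $D^-(s)$. By monotonicity, $\dVal(s)=D_0(s)$ also lies in $[D^-(s),D^+(s)]$.

Finally, fix an admissible controller or a uniformly proper strategy, and let $T$ bound the expected length of its plays from $s$. Let \Max{} play $\tau_N^+$, the moves of a controller being realised by midpoints. By Lemma~\ref{lem:max}, the expected weight is at least $D^+(s)-\kappa T/N$. Since $N$ is arbitrary and $T$ does not depend on it, the supremum of the expected weight is at least $D^+(s)$. This completes the proof of the three items.
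\end{proof}

\section{Games in which all values coincide}\label{sec:equal}

We prove the three items of Theorem~\ref{thm:equal} in turn.

\subsection{Generic weights}

Fix the automaton and $s$. Let $f(w)\in[-\infty,+\infty)$ be the deterministic value at $s$ for the weight vector $w\in\R^{L\uplus\Delta}$. Let $\one$ be the vector equal to $1$ on transitions and $0$ on locations. The deterministic value is monotone in the weights of edges, and delays are less than $M$. So for $\gamma>0$,
\begin{align}
f(w-\gamma\one)&\le D^-(s)\le D^+(s)\le f(w+\gamma\one)&&\text{in the game with weights $w$},\label{eq:line}\\
f(w-\gamma\one)&\le f(w')\le f(w+\gamma\one)&&\text{if }\|w'-w\|_\infty\le\gamma/(M+1).\label{eq:ball}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:equal}(1)]
Let $E$ be the set of discontinuity points of $f$, for the order topology on $[-\infty,+\infty)$. Outside $E$, \eqref{eq:line} gives $D^-(s)=D^+(s)$, so the ten values coincide by Theorem~\ref{thm:main}.

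By~\eqref{eq:ball}, $w\in E$ if and only if the monotone function $\gamma\mapsto f(w+\gamma\one)$ is discontinuous at $0$. A monotone function has countably many discontinuities. So $E$ meets each line of direction $\one$ in a countable set, which is the first claim.

Like every set of discontinuity points, $E$ is a countable union of closed sets, and so is its slice for fixed location weights. By Fubini's theorem, this slice is null in $\R^\Delta$. A closed null set is nowhere dense, so the slice is also meagre.
\end{proof}

Integer vectors form a null set, but the result has a counterpart for them.

\begin{corollary}\label{cor:int}
Fix an automaton satisfying Hypothesis~\ref{hyp}, a configuration $s\in S$ and $\varepsilon>0$. Draw all weights independently and uniformly from $\{-k,\dots,k\}$. With probability tending to $1$ as $k\to\infty$, the ten values at $s$ are either all $-\infty$, or all finite and within $\varepsilon k$ of each other.
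\end{corollary}

\begin{proof}
Let $E'$ be the boundary of $A=f^{-1}(-\infty)$. By~\eqref{eq:ball}, if $w+\gamma\one$ is in the closure of $A$ for some $\gamma>0$, then $w$ is in the interior of $A$. So the closed set $E'$ meets each line of direction $\one$ at most once. Thus $E\cup E'$ is null.

Draw $w$ uniformly in $(-1,1)^{L\uplus\Delta}$, and round each coordinate of $(k+\frac12)w$ to the nearest integer. The resulting vector $w_k$ has the required distribution, and $(w_k\pm\one)/k$ tends to $w$. By Theorem~\ref{thm:main}, \eqref{eq:line} and the positive homogeneity of $f$, the ten values for $w_k$ lie between $k\,f((w_k-\one)/k)$ and $k\,f((w_k+\one)/k)$. If $w\notin E\cup E'$, these two bounds are either both $-\infty$ for large $k$, or finite for large $k$ with difference $o(k)$. Almost sure convergence implies convergence in probability.
\end{proof}

\subsection{Divergent games and shortest-path games}

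In an SPG all transitions are exact, so $D_\gamma$ does not depend on $\gamma$, and Theorem~\ref{thm:main} applies at once.

A WTG with integer weights is \emph{divergent} if each cycle of $H_1$ is either \emph{positive} (all plays along it have weight at least $1$) or \emph{negative} (all have weight at most $-1$). All cycles of a strongly connected component (SCC) of $H_1$ then have the same sign~\cite{BMR17}. The next proposition gives $\max(D^-,-B)=\max(D^+,-B)$ for all $B$. Hence $D^-=D^+$, which proves Theorem~\ref{thm:equal}(2).

\begin{proposition}\label{prop:div}
Let $\G$ be divergent and $B\in\N$. There is $K$, polynomial in $n$, $W$ and $B$, such that for all $s\in S$ the map $\gamma\mapsto\max(D_\gamma(s),-B)$ is $K$-Lipschitz on $[-\frac1{2n},\frac1{2n}]$.
\end{proposition}

\begin{proof}
Consider a play inside a positive SCC. We can cut it into cycles and at most $n$ single edges, by repeatedly jumping to the last occurrence of the current $1$-cell and taking one more edge. So its weight is at least $-nW$. If it has length $k$, some $1$-cell occurs at least $k/n$ times. Cutting at these occurrences, we see that its weight is at least $k/n-1-2nW$. The negative case is symmetric.

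From now on, $|\gamma|\le1/(2n)$ and weights are those of $\G_\gamma$. A play $\rho$ inside an SCC of sign $\pm$ then satisfies
\begin{equation}\label{eq:scc}
\pm\wt(\rho)\ge|\rho|/(2n)-1-2nW .
\end{equation}
Every finite play consists of at most $n$ such segments and at most $n$ other edges. Let $b=6n^2W$.

Consider the B\"uchi game on $H_1$ in which \Min{} must avoid the targets and visit negative SCCs infinitely often. Let $Z\subseteq S$ be the union of the cells that \Min{} wins. Both players have memoryless winning strategies on their winning sets.
\begin{itemize}
\item From $Z$, the strategy of \Min{} closes no positive cycle, since \Max{} could repeat it forever. So at most $2n^2$ edges lie outside negative segments, and by~\eqref{eq:scc} the weight after $k$ steps is at most $b-k/(2n)$. Finishing with attractor moves, \Min{} can reach a target with weight at most $-B'$, for any $B'\geq0$, in $O(n(B'+b))$ steps.
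\item Outside $Z$, the strategy of \Max{} closes no negative cycle. So every conforming play has weight at least $-b$, and $D_\gamma\ge-b$ outside $Z$.
\end{itemize}

Let $s\notin Z$ and $\xi\in(0,1]$. Let \Min{} follow a strategy that guarantees $D_\gamma(s)+\xi\le nW+1$ from $s$. By the second point, every conforming finite play that ends outside $Z$ has weight at most $nW+1+b$. Interrupt the strategy as soon as the play reaches a target, enters $Z$, or has weight below $-B-nW$. Until then, all prefixes have their weights in
\[
[-B-(n+1)W,\ (n+1)W+1+b].
\]
By~\eqref{eq:scc}, the interruption occurs after a number of steps polynomial in $n$, $W$ and $B$. If no target has been reached, \Min{} finishes with total weight at most $-B$ in polynomially many further steps, using the first point or the attractor moves.

Write $V_\gamma^k$ for the bounded-horizon values of $\G_\gamma$. As $\xi$ is arbitrary, and by the first point for $s\in Z$, there is a polynomial $K$ independent of $\gamma$ with $D_\gamma\le V^K_\gamma\le\max(D_\gamma,-B)$ on $S$. Therefore $\max(D_\gamma,-B)=\max(V_\gamma^K,-B)$, and the right-hand side is $K$-Lipschitz in $\gamma$.
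\end{proof}

\begin{corollary}
Given a divergent WTG or an SPG satisfying Hypothesis~\ref{hyp}, a rational $\varepsilon\in(0,1]$ and $B\in\N$, one can compute in exponential time a coin controller whose expected weight from every $s\in S$ is at most $\max(\dVal(s),-B)+3\varepsilon$, even under perturbed realisations. Its probability $q$ has polynomially many bits.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:coin} with $\gamma=1$ for an SPG. For a divergent game, take $\gamma=\min(1/(2n),\varepsilon/K)$, with $K$ from Proposition~\ref{prop:div}.
\end{proof}

By comparison, the bound on the probability given in~\cite[Section~7]{MPR25} can require exponentially many bits, already for SPGs with weights written in binary.

\subsection{Strict guards for \Min{} and non-strict guards for \Max}

\begin{proof}[Proof of Theorem~\ref{thm:equal}(3)]
We first show by induction that $V^k$ is upper semicontinuous on $S$. This is clear for $V^0$, and on targets. Let $s_i\to s$ in $S$.

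If $s$ belongs to \Min, any pair $(\delta,t)$ available from $s$ is available from $s_i$ for large $i$, because the guard is open. It has the same weight, and its endpoints converge. Hence $\limsup_iV^{k+1}(s_i)\le V^{k+1}(s)$.

If $s$ belongs to \Max, pass to a subsequence and choose edges $e_i\colon s_i\to s_i'$ such that $\wt(e_i)+V^k(s'_i)$ tends to $\limsup_iV^{k+1}(s_i)$. We may assume that they use the same transition and that their delays converge. The guard is closed, so the limit is an edge $e\colon s\to s'$. The upper limit is then at most $\wt(e)+V^k(s')\le V^{k+1}(s)$.

By Lemma~\ref{lem:round}, $D^+=\inf_kV^k$, so $D^+$ is Borel. Call an edge $e\colon s\to s'$ \emph{safe} if $\wt(e)+D^+(s')\ge D^+(s)$. Every edge of \Min{} is safe, since $\wt(e)+V^k(s')\ge V^{k+1}(s)\ge D^+(s)$ for all $k$.

The edges from a configuration $s$ of \Max{} form a non-empty compact set. On this set, $\wt(e)+V^k(s')$ is upper semicontinuous, so it attains its supremum $V^{k+1}(s)\ge D^+(s)$. The sets $\{e\mid\wt(e)+V^k(s')\ge D^+(s)\}$ are thus non-empty, compact and nested. Their intersection, which is the set of safe edges from $s$, is non-empty and compact.

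A Borel relation with compact sections has a Borel selection on its domain~\cite[Theorem~18.18]{Kec95}. So \Max{} has a Borel memoryless deterministic strategy that plays only safe edges. Every play from $s$ to a target that conforms to it has weight at least $D^+(s)$. Hence $\dVal(s)$ and the three lower values are at least $D^+(s)$. By Theorem~\ref{thm:main}, all ten values equal $D^+(s)$.
\end{proof}

\section{Finite memory and randomisation can fail together}\label{sec:counter}

The examples of~\cite[Section~4]{MPR25} show that \Max{} may need memory, so that $\underline{\mVal}$ can be less than $\dVal$. We now show that the gap between $\dVal$ and $D^+$ can defeat a very large class of strategies of \Min.

A \emph{randomised finite-memory strategy} has a finite set of modes and an initial distribution on them. It draws its next edge from a distribution that depends on the mode and the configuration. After each edge, played by either player, it draws a new mode from a distribution that depends on the old mode and on this edge, including its exact valuations and delay. We require neither measurability nor properness.

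\begin{theorem}\label{thm:counter}
There are a WTG satisfying Hypothesis~\ref{hyp}, with three clocks and weights in $\{-1,0,1\}$, and a configuration $s_0$ such that
\[
D^-(s_0)=\dVal(s_0)=-1\qquad\text{and}\qquad\overline{\mVal}(s_0)=D^+(s_0)=0 .
\]
Moreover, against each randomised finite-memory strategy of \Min, some smooth memoryless deterministic strategy of \Max{} ensures that, from $s_0$, either the target is missed with positive probability or the expected weight is at least $0$.
\end{theorem}

The game tests a linear relation between clocks by means of weights, as in the undecidability proof of~\cite{BBM06}. It lets \Min{} repeat a slightly negative cycle, as in the game of~\cite[Example~15]{VO26}, where value iteration does not converge to the value. In addition, \Max{} can collect a finite but unbounded amount and then erase all trace of it from the configuration.

The clocks are $x,y,z$. Locations $\ell_0,\ell_1$ belong to \Max, locations $\ell_2,\dots,\ell_5$ belong to \Min, and $\ell_T$ is the target. We set $\wt(\ell_3)=-1$ and $\wt(\ell_4)=1$, and the other locations have weight $0$. The transitions are listed below, and each guard also requires $x,y,z\le1$.
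\[
\begin{array}{c|c|c|r|c}
\text{from}&\text{guard}&\text{reset}&\text{weight}&\text{to}\\\hline
\ell_0&z=0& &-1&\ell_T\\
\ell_0&0<z<1&x&0&\ell_1\\
\ell_1&x>0\wedge z<1&y&0&\ell_2\\
\ell_1&x=0&x,y,z&0&\ell_5\\
\ell_2&y=0& &0&\ell_T\\
\ell_2&y=0&x&1&\ell_1\\
\ell_2&z=1&z&0&\ell_3\\
\ell_3&x=1&x&0&\ell_4\\
\ell_4&y=1&y&0&\ell_2\\
\ell_5&z=0& &-1&\ell_5\\
\ell_5&z=0& &0&\ell_T
\end{array}
\]
Let $s_0=(\ell_0,\mathbf 0)$, and let $S$ be the union of the $1$-cells reachable from $s_0$.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Suppose that the play enters $\ell_1$ with $z=a$, and that \Max{} moves to $\ell_2$ when $z=b$, where $0<a<b<1$. The valuation is then $(x,y,z)=(b-a,0,b)$. The \emph{test cycle} $\ell_2\ell_3\ell_4\ell_2$ has forced delays $1-b$, $a$ and $b-a$. It returns to the same configuration, with weight $b-2a$. There are no deadlocks, and \Min{} can stop in $\ell_2$ and in $\ell_5$, so Hypothesis~\ref{hyp} holds.

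\emph{The deterministic value.} The first transition is exact, so \Max{} secures $-1$ for every toll. Conversely, let \Min{} return from $\ell_2$ to $\ell_1$ whenever $b\ge2a$. This happens finitely often, since $z$ at least doubles each time and stays below $1$. The play thus reaches $\ell_5$, or reaches $\ell_2$ with $b<2a$. In both cases, \Min{} repeats a cycle of fixed negative weight until the total is at most $-1$, and then stops. Hence $D^-(s_0)=\dVal(s_0)=-1$.

\emph{Finite memory.} For $A\in\N$, let $\tau_A$ be the following memoryless strategy. In $\ell_0$, it waits $2^{-A-1}$ and goes to $\ell_1$. In $\ell_1$ with $z=a$, it waits $a$ and goes to $\ell_2$ if $a<1/2$, and goes to $\ell_5$ otherwise. Since \Min{} has finitely many edges from each configuration, only countably many finite plays from $s_0$ conform to $\tau_A$. In these plays, test cycles have weight $0$. So a play that stops from $\ell_2$ has non-negative weight, and a play that enters $\ell_5$ does so with weight exactly $A$.

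Fix a randomised finite-memory strategy. In $\ell_5$ the configuration is always $(\ell_5,\mathbf 0)$. There, the mode evolves as a finite Markov chain that does not depend on $A$, and the chain is absorbed when \Min{} stops. Call a mode \emph{good} if absorption from it is almost sure. From a good mode, the expected number of loops is finite. Choose $A$ at least as large as these finitely many expectations.

If the target is reached almost surely against $\tau_A$, then, almost surely, a play that enters $\ell_5$ does so in a good mode. Conditionally on entering $\ell_5$, the expected weight is therefore at least $A-A=0$. So the overall expected weight is at least $0$.

This applies to memoryless proper strategies, and gives $\overline{\mVal}(s_0)\ge0$. Stopping at the first opportunity gives $V^3(s_0)\le0$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:round},
\[
0\le\overline{\mVal}(s_0)\le D^+(s_0)\le V^3(s_0)\le0 .\qedhere
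\]
\end{proof}

\section{Discussion}

In WTGs with bounded clocks where \Min{} can force the target, the emulation of memory by randomisation can fail only where the deterministic value jumps under an arbitrarily small toll. From a given configuration, such jumps occur only for a null set of weights. Even there, deterministic and memoryless controllers of finite precision have the same value.

Theorem~\ref{thm:equal}(1) does not tell whether a particular game with integer weights is exceptional, and Corollary~\ref{cor:int} is only asymptotic. Further checkable conditions for $D^-=D^+$ would therefore be useful. In exceptional games, we have only bounded the stochastic values $\underline{\Val}$ and $\overline{\Val}$, and we leave open whether they always equal $\dVal$.

Finally, our controllers tolerate only errors that preserve clock regions. In the robust semantics of~\cite{MPR24,BGP26}, a perturbed delay may cross the border of a region. We do not know whether the toll describes the memoryless value in that semantics too.

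\end{document}
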